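# Asymptotically Unbiased Learning in Discrete-Continuous Domains by Dominated Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural probabilistic logic programs reason about continuous random variables by comparing them. To train such a program, DeepSeaProbLog replaces every comparison by sigmoids and differentiates through reparametrised samples. Its central guarantee is that the resulting gradient loses its bias as the sigmoids become steep. The published argument differentiates products of Heaviside functions and matches the resulting Dirac terms one by one. We show that the comparisons never have to be differentiated, and that the guarantee then follows from dominated convergence. Read literally, as a pointwise identity for every program, the guarantee is false, so we also identify the conditions it relies on. This paper provides 1) a proof of a few lines, covering both distributional and classical derivatives, 2) an account of its scope, and 3) counterexamples showing that none of its conditions can simply be dropped.

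## 1 Introduction

Neural-symbolic systems let logical knowledge supervise neural networks. DeepSeaProbLog [De Smet et al., 2023] does so for continuous random variables. Networks predict their distributions, and rules test comparisons such as $x>15$.

The difficulty in learning is that a comparison is a step function of the sample. DeepSeaProbLog therefore uses the sigmoid relaxations of Petersen et al. [2021], whose steepness is called *coolness*. Its main theorem [De Smet et al., 2023, Proposition 4.2] says that the expected gradient of the relaxed program tends to the true gradient as the coolness grows. We call this the *unbiasedness theorem*.

A drawback of the published proof is that it works with singular objects. It rewrites the comparisons as Heaviside functions, applies a product rule, composes Dirac distributions with the reparametrisation, and removes the sigmoids one at a time. These products and compositions need not exist under the stated hypothesis. We avoid them by letting the derivative fall on the density of the random variables. The expected gradient becomes the integral of a bounded, pointwise convergent function against a fixed integrable weight, and such integrals converge.

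We contribute (1) a short proof of the unbiasedness theorem with its tacit conditions made explicit (Section 4.1, proved in full in Appendix A), (2) two supplementary results on its scope, which that proof does not use (Section 4.2), and (3) four small programs that refute the literal statement (Section 6).

## 2 Weighted model integration concepts

A ground program has a random vector $x\in\mathbb R^d$ and finitely many *probabilistic comparison formulae* (PCFs) $c_i=(g_i(x)\bowtie_i 0)$, $1\le i\le n$. Each $g_i$ is a Borel function and each $\bowtie_i$ is one of $<,\le,>,\ge,=,\ne$. We let one parameter $\lambda$ range over an open interval $I$ and freeze the others. As in De Smet et al. [2023, Section 4.1], $x$ has a density, written $w_\lambda$.

The rules and a query atom $q$ determine a family $\mathcal W$ of subsets of $\{1,\dots,n\}$. A set $C$ belongs to $\mathcal W$ if $q$ is derived when exactly the PCFs indexed by $C$ are true. Put

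$$F(t_1,\dots,t_n)=\sum_{C\in\mathcal W}\ \prod_{i\in C}t_i\prod_{i\notin C}(1-t_i). \tag{1}$$

Summing over all subsets would give $1$, so $F$ maps $[0,1]^n$ into $[0,1]$. The probability of the query is the total probability of the worlds in $\mathcal W$, that is,

$$P_\lambda(q)=\int \mathrm{SP}(x)\,w_\lambda(x)\,dx,\qquad \mathrm{SP}=F\big(\mathbb 1(c_1),\dots,\mathbb 1(c_n)\big). \tag{2}$$

A *reparametrisation* consists of a density $p$ on $\mathbb R^k$ and a Borel map $r$ such that $r(u,\lambda)$ has density $w_\lambda$ when $u$ has density $p$. We abbreviate $h_i(u,\lambda)=g_i(r(u,\lambda))$.

## 3 Relaxed programs

### 3.1 Relaxations

Let $\sigma(t)=1/(1+e^{-t})$.

**Definition 3.1** (Relaxation). Given positive coolness parameters $\beta_i,\beta_i'$, set

$$\psi_i(t)=\begin{cases}\sigma(\beta_i t)&\text{for } >,\ \ge,\\ \sigma(-\beta_i t)&\text{for } <,\ \le,\\ \sigma(\beta_i t)\,\sigma(-\beta_i' t)&\text{for } =,\\ 1-\sigma(\beta_i t)\,\sigma(-\beta_i' t)&\text{for } \ne.\end{cases} \tag{3}$$

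The relaxed integrand is $\mathrm{SP}_\beta=F(\psi_1\circ g_1,\dots,\psi_n\circ g_n)$, and the expected gradient estimate is

$$G_\beta(\lambda)=\int \partial_\lambda \mathrm{SP}_\beta(r(u,\lambda))\,p(u)\,du. \tag{4}$$

These are the relaxations of De Smet et al. [2023, Appendix D]. We write $\beta\to\infty$ when all coolness parameters tend to infinity, at any relative rates.

The one stated hypothesis of the unbiasedness theorem is that every $\partial_\lambda h_i$ is locally integrable. We read this in the variables $(u,\lambda)$, with $h_i(u,\cdot)$ an indefinite integral of its derivative for almost every $u$. The latter is automatic if $h_i(u,\cdot)$ is locally Lipschitz or everywhere differentiable [Rudin, 1987, Theorem 7.21]. Since $\mathrm{SP}_\beta$ is a smooth Lipschitz function of the $g_i$, the fundamental theorem of calculus then applies to $\lambda\mapsto\mathrm{SP}_\beta(r(u,\lambda))$.

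Local integrability does not make (4) converge (Section 6.4). It does define $G_\beta$ as a generalised function of $\lambda$, through

$$\langle G_\beta,\varphi\rangle=\int\Big[\int_I\varphi(\lambda)\,\partial_\lambda \mathrm{SP}_\beta(r(u,\lambda))\,d\lambda\Big]\,p(u)\,du. \tag{5}$$

Here $\varphi$ is a test function in $C_c^\infty(I)$ or the indicator of a compact interval. By Fubini's theorem, (5) equals $\int\varphi\,G_\beta\,d\lambda$ whenever every $p\,\partial_\lambda h_i$ is integrable over $\mathbb R^k\times\operatorname{supp}\varphi$.

One may instead read the hypothesis as integrability in $u$ alone, with $h_i$ everywhere differentiable in $\lambda$. The inner integral in (5) is then a Henstock–Kurzweil integral, which recovers every differentiable function from its derivative, and our proof is unchanged.

### 3.2 Regularity

A sigmoid equals $1/2$ at the origin however steep it is. This motivates our first condition.

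**Definition 3.2** (Tie-free program). A program is *tie-free* if the set $Z=\{x: g_i(x)=0\text{ for some }i\}$ has probability zero for every $\lambda\in I$.

**Example 3.1** (Tie-free program). If every $g_i$ is a non-zero polynomial, then $Z$ is Lebesgue null and the program is tie-free.

**The published proof already relies on tie-freeness.** Its last step asserts that $\sigma(\beta_i h_i)\to\mathbb 1(h_i\ge0)$ as generalised functions of $u$. This is true exactly when $\{u:h_i(u,\lambda)=0\}$ is Lebesgue null.

To speak about a single parameter value, we need the distribution to be differentiable there and the reparametrisation trick to be valid.

**Definition 3.3** (Regular value). A value $\lambda_0\in I$ is *regular* if the following hold, with all derivatives taken at $\lambda_0$.

- **(R1)** There is an integrable function $\dot w$ with $\partial_\lambda\int f\,w_\lambda\,dx=\int f\,\dot w\,dx$ for every bounded Borel $f$.
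- **(R2)** For each finite $\beta$, Leibniz' rule applies to (4), that is, $G_\beta(\lambda_0)=\partial_\lambda\int \mathrm{SP}_\beta(r(u,\lambda))\,p(u)\,du$.

Neither condition involves the limit in $\beta$. Both spell out conventions of De Smet et al. [2023], whose introduction asks for differentiable distributions and whose Appendix D applies Leibniz' rule to the relaxed integrand.

**Example 3.2** (Regular value). By dominated convergence, (R1) holds if $w_\lambda(x)$ is differentiable at $\lambda_0$ for almost every $x$, with difference quotients bounded by an integrable function. This covers normal and beta distributions with continuously differentiable parameters, and independent products of them. Likewise, (R2) holds if each $h_i(u,\cdot)$ is differentiable at $\lambda_0$ for almost every $u$, with difference quotients bounded by a $p$-integrable function. For polynomial PCFs over such normal variables, reparametrised by location and scale, every value is regular.

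## 4 Unbiased learning

### 4.1 Unbiasedness via dominated convergence

The relaxed integrand $\mathrm{SP}_\beta(x)$ does not depend on $\lambda$, and the density $w_\lambda(x)$ does not depend on $\beta$. In the variable $x$, the derivative and the limit therefore act on different factors.

**Proposition 4.1** (Vanishing bias). *Consider a tie-free program in which every $\partial_\lambda(g_i\circ r)$ is locally integrable. For every query atom $q$, the identity*

$$\partial_\lambda P_\lambda(q)=\lim_{\beta\to\infty}\int \partial_\lambda \mathrm{SP}_\beta(r(u,\lambda))\,p(u)\,du \tag{6}$$

*holds in the following senses.*

*(a) It holds classically at every regular value. In particular, both sides exist there.*

*(b) With no further assumption, it holds on $I$ in the sense of generalised functions. It also holds after integration over any $[a,b]\subset I$:*

$$\lim_{\beta\to\infty}\langle G_\beta,\mathbb 1_{[a,b]}\rangle=P_b(q)-P_a(q). \tag{7}$$

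*Proof.* Apply dominated convergence to $\int\mathrm{SP}_\beta\,v\,dx$, with $v=\dot w$ for (a) and $v=w_\lambda$ for (b). Appendix A gives every step. ∎

**The proof does not look at the boundaries of the PCFs.** They may be rough, tangent to each other or identical. For instance, the conjunction of $x>0$ and $2x>0$ needs no special care, although the product rule turns it into the undefined product of a Dirac distribution and a step at the same point. The six comparison operators are handled together, as are all coolness parameters.

### 4.2 Connections to the original statement

**The same proof settles programs with ties.** For any program, $\mathrm{SP}_\beta$ converges everywhere to a function $\mathrm{SP}_\infty$. It is obtained from $\mathrm{SP}$ by giving a tied PCF the value $1/2$ for an inequality, $1/4$ for $=$ and $3/4$ for $\ne$. With $\mathrm{SP}_\infty$ in place of $\mathrm{SP}$, Appendix A needs no exceptional set $Z$. It shows, in both senses, that the right side of (6) is $\partial_\lambda\int\mathrm{SP}_\infty w_\lambda\,dx$. The asymptotic bias is therefore exactly

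$$\partial_\lambda\int_Z(\mathrm{SP}_\infty-\mathrm{SP})\,w_\lambda\,dx. \tag{8}$$

**Condition (R1) is forced by the original statement.** Suppose $\partial_\lambda r$ is locally integrable. The unbiasedness theorem then admits every PCF $g(x)>0$ with $g$ smooth and $\nabla g$ bounded, with or without ties. The mere existence of the left side of (6) for these programs gives (R1).

**Proposition 4.2** (Necessity of a differentiable distribution). *Suppose that, for every smooth $g$ with bounded gradient, the probability of $g(x)>0$ is differentiable at $\lambda_0$. Then (R1) holds at $\lambda_0$.*

*Proof.* Deferred to Appendix B. ∎

An individual program can still satisfy (6) when (R1) fails, as can happen for a uniform variable with moving endpoints. The natural setting for the Dirac terms of the published proof is of this kind: smooth boundaries that do not overlap, paired with a compactly supported weight. Part (b) yields the classical identity there too, without differentiating any indicator.

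**Proposition 4.3** (Smooth boundaries). *Consider a tie-free program in which $p$ is bounded with compact support and every $h_i$ is $C^1$. Put $M_j=\{u:h_j(u,\lambda_0)=0\}$. Suppose, for each $j$, that*

- *$\nabla_u h_j(\cdot,\lambda_0)\neq0$ on $M_j$, and*
- *at almost every point of $M_j$, the density $p$ is continuous and no other $h_i(\cdot,\lambda_0)$ vanishes.*

*Here "almost every" refers to surface measure, or to counting measure if $k=1$. Then (6) holds classically at $\lambda_0$.*

*Proof.* Deferred to Appendix C. ∎

### 4.3 Limitations

We do not prove (6) at every parameter value from local integrability alone, because that assertion is false (Section 6). Regularity and Proposition 4.3 are sufficient for the classical identity, but they do not characterise it for an individual program. Like the original theorem, our results concern the mean of the estimate. They do not bound its variance or prescribe an annealing schedule.

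## 5 Related work

Within neural-symbolic AI, the estimator and the unbiasedness theorem are due to De Smet et al. [2023], and the relaxations to Petersen et al. [2021]. The original proof treats the derivative of a sigmoid as an approximate identity. We borrow that idea in Appendix C, while Proposition 4.1 does without it.

Within probabilistic programming, the closest result is that of Wagner et al. [2024], who build on Khajwal et al. [2023]. They prove that gradients of sigmoid-smoothed programs converge uniformly, and they allow nested conditionals. Their setting has Schwartz base densities, diffeomorphic reparametrisations and smooth primitives with polynomially bounded derivatives, so it does not contain the programs considered here. We believe that their argument also moves the parameter into the density, and we claim no priority for that step. Lee et al. [2018] instead express the exact gradient through surface integrals over the boundaries.

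Within stochastic optimisation, each of our ingredients is familiar. Differentiating the density is the score-function idea [Glynn, 1990; Williams, 1992], and (R1) is a form of weak differentiability of measures [Pflug, 1996]. Kannan and Luedtke [2021, Proposition 1] obtain convergence of smoothed probabilities from dominated convergence under a no-tie assumption. Liu and Hong [2011] study kernel estimates of boundary terms. Finally, part (b) rests on the continuity of differentiation for generalised functions [Schwartz, 1957]. What we add is the observation that these elementary facts suffice for the unbiasedness theorem, together with the correction of its statement.

## 6 Counterexamples

Every program below has smooth $g_i$ and smooth $r$. The stated hypothesis of the unbiasedness theorem therefore holds under either reading.

### 6.1 Ties

Let $x=\lambda+u$, where $u$ has the standard normal density $\phi$. Let $g(x)=e^{-1/x}$ for $x>0$ and $g(x)=0$ otherwise, and query $g(x)>0$. Every value is regular by Example 3.2, and $\partial_\lambda P_\lambda(q)=\phi(\lambda)$.

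On $Z=(-\infty,0]$ we have $\mathrm{SP}_\infty-\mathrm{SP}=1/2$, so the bias (8) is $-\phi(\lambda)/2$. The expected estimate tends to half the true gradient for every $\lambda$, and (6) fails in both senses.

### 6.2 A wrong limit at an irregular value

Let $x=\lambda+u$ with $u$ uniform on $(0,1)$, and query

$$(x>0\ \wedge\ x<\tfrac12)\ \vee\ (x>1\ \wedge\ x^3>1).$$

The program is tie-free and satisfies (R2). For $|\lambda|<1/2$ we have $P_\lambda(q)=1/2$, so the true gradient at $0$ is $0$.

The relaxed integrand is $A+B-AB$, where $A$ and $B$ are the products of sigmoids for the two conjunctions. As $\beta\to\infty$, the pair $(A,B)$ tends to $(1/2,0)$ at $x=0$ and to $(0,1/4)$ at $x=1$. Hence

$$G_\beta(0)=\int_0^1\mathrm{SP}_\beta'(u)\,du=\mathrm{SP}_\beta(1)-\mathrm{SP}_\beta(0)\longrightarrow-\tfrac14 .$$

Both sides of (6) exist and they differ, so (R1) cannot be dropped from part (a).

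### 6.3 No classical gradient

Let $W:\mathbb R\to(0,1)$ be continuous and nowhere differentiable. Every open set is the positivity set of a non-negative smooth function (Appendix B). Subtracting two such functions gives a smooth $\rho(u_1,\lambda)$ with the same sign as $W(\lambda)-u_1$.

Let $u$ be uniform on $(0,1)\times(1,2)$, put $x=u_2\,\rho(u_1,\lambda)$, and query $x>0$. Given any $u_1\ne W(\lambda)$, the variable $x$ is uniform on an interval. It therefore has a density, and the program is tie-free. Yet $P_\lambda(q)=W(\lambda)$. So part (b) cannot be strengthened to a classical identity, not even at one point.

### 6.4 No expected estimate

Let $u_1,u_2$ be standard normal and $u_3$ Cauchy, all independent. Put

$$x=u_1\cos\lambda u_3+u_2\sin\lambda u_3,\qquad y=-u_1\sin\lambda u_3+u_2\cos\lambda u_3,$$

and query $x>0$. By rotation invariance, $x$, $y$ and $u_3$ are independent, with $x$ and $y$ standard normal. The program is tie-free and (R1) holds with $\dot w=0$. The gradient estimate is $\beta\sigma'(\beta x)\,y\,u_3$, which is not integrable for any $\lambda$ or $\beta$. So (R2) cannot be dropped from part (a).

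## 7 Conclusion

The asymptotic unbiasedness of DeepSeaProbLog's gradient depends on two properties of the relaxed integrand: it is bounded, and it converges away from ties. Once the derivative is moved off this integrand, dominated convergence finishes the proof. The identity holds for generalised derivatives in every tie-free program satisfying the original hypothesis. It holds classically wherever, in addition, the distribution is differentiable and the reparametrisation trick is valid.

## A Proof of Proposition 4.1

For $x\notin Z$, each $\psi_i(g_i(x))$ tends to $\mathbb 1(c_i(x))$, so $\mathrm{SP}_\beta(x)\to\mathrm{SP}(x)$. As $0\le\mathrm{SP}_\beta\le1$, dominated convergence gives

$$\int\mathrm{SP}_\beta\,v\,dx\longrightarrow\int\mathrm{SP}\,v\,dx \tag{9}$$

for every integrable $v$ that vanishes almost everywhere on $Z$. By tie-freeness, each $w_\lambda$ is such a function.

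**(a)** So is $\dot w$, because (R1) with $f=\mathbb 1_Z\operatorname{sgn}\dot w$ reads $0=\int_Z|\dot w|\,dx$. Hence, at a regular value,

$$G_\beta\overset{\text{(R2)}}{=}\partial_\lambda\!\int\mathrm{SP}_\beta\,w_\lambda\,dx\overset{\text{(R1)}}{=}\int\mathrm{SP}_\beta\,\dot w\,dx\overset{(9)}{\longrightarrow}\int\mathrm{SP}\,\dot w\,dx\overset{\text{(R1)}}{=}\partial_\lambda P_\lambda(q).$$

**(b)** Evaluating the inner integral of (5) by the fundamental theorem of calculus gives

$$\langle G_\beta,\mathbb 1_{[a,b]}\rangle=\int\mathrm{SP}_\beta\,(w_b-w_a)\,dx\overset{(9)}{\longrightarrow}P_b(q)-P_a(q).$$

For a test function $\varphi$, integrate by parts instead and exchange the two integrals, which is allowed because $\mathrm{SP}_\beta$ is bounded. Then (9) and bounded convergence in $\lambda$ give

$$\langle G_\beta,\varphi\rangle=-\int_I\varphi'(\lambda)\Big[\int\mathrm{SP}_\beta\,w_\lambda\,dx\Big]d\lambda\longrightarrow-\int_I\varphi'(\lambda)\,P_\lambda(q)\,d\lambda=\langle\partial_\lambda P_\lambda(q),\varphi\rangle. \qquad ∎$$

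## B Proof of Proposition 4.2

We use two classical results, needed nowhere else in the paper.

1. If a sequence of finite signed Borel measures on a compact metric space has a finite limit on every open set, then it has a finite limit on every Borel set [Dieudonné, 1951]. This applies to $\mathbb R^d$ through its one-point compactification.
2. If $v_m$ are integrable and $\int_A v_m$ has a finite limit for every measurable $A$, then $(v_m)$ is bounded in $L^1$ and these limits equal $\int_A v$ for one integrable $v$ [Bogachev, 2007, Theorem 4.5.6].

Write an open set $U$ as a countable union of open balls. For each ball, take a non-negative smooth function that is positive exactly on it. Summing these with positive coefficients that decrease fast enough gives a smooth $g\geq 0$ with bounded gradient and $U=\{g>0\}$.

Take $\lambda_m\to\lambda_0$ with $\lambda_m\ne\lambda_0$, and set $v_m=(w_{\lambda_m}-w_{\lambda_0})/(\lambda_m-\lambda_0)$. By hypothesis, $\int_U v_m$ converges for every open $U$. The two results show that $(v_m)$ is bounded in $L^1$ and provide an integrable $v$ with $\int fv_m\to\int fv$ for every simple Borel $f$. Uniform approximation extends this to every bounded Borel $f$. Interlacing two sequences shows that $v$ does not depend on $(\lambda_m)$. Thus (R1) holds with $\dot w=v$. ∎

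## C Proof of Proposition 4.3

It suffices to show that $G_\beta(\lambda)$ has a finite limit $L$ as $(\beta,\lambda)\to(\infty,\lambda_0)$. Indeed, Fubini's theorem applies to (5) here. By (7), the difference quotient of $P_\lambda(q)$ between $\lambda_0$ and $\lambda$ is then the limit of the averages of $G_\beta$ over that interval, so it tends to $L$ as $\lambda\to\lambda_0$.

By the chain rule,

$$G_\beta(\lambda)=\sum_j\int\psi_j'(h_j)\,\partial_\lambda h_j\,F_j\,p\,du .$$

Here $F_j$ is $\partial F/\partial t_j$ evaluated at the $\psi_i(h_i)$. It is bounded and involves only the indices $i\ne j$. From (3) we have:

- $\int|\psi_j'|\le2$;
- $m_j=\int\psi_j'\in\{-1,0,1\}$ does not depend on $\beta$;
- outside any neighbourhood of $0$, $\psi_j'\to0$ both uniformly and in $L^1$.

Fix $j$. Cover the support of $p$ by finitely many small balls, each either centred on $M_j$ or with closure disjoint from $M_j$. Split the integral using a smooth partition of unity subordinate to these balls. On a ball of the second kind, $|h_j|$ is bounded away from zero for $\lambda$ near $\lambda_0$, so its contribution tends to zero.

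Now take a ball of the first kind, with cut-off $\chi$, and relabel coordinates so that $\partial_{u_1}h_j\ne0$ at its centre. If the ball is small, the inverse function theorem makes $(t,y,\lambda)=(h_j,u_2,\dots,u_k,\lambda)$ a system of coordinates around its closure, for $\lambda$ near $\lambda_0$. Its contribution is

$$\int\psi_j'(t)\,A_\beta(t,\lambda)\,dt,\qquad A_\beta(t,\lambda)=\int\frac{F_j\,\chi\,p\,\partial_\lambda h_j}{|\partial_{u_1}h_j|}\,dy .$$

The integrand of $A_\beta$, extended by zero, is uniformly bounded and supported in a fixed compact set. For almost every $y$ it converges as $(t,\lambda,\beta)\to(0,\lambda_0,\infty)$, since at the corresponding point of $M_j$ the density $p$ is continuous and no other $h_i$ vanishes. So $A_\beta$ is uniformly bounded and has a limit $A$. By the three properties of $\psi_j'$, the contribution tends to $m_jA$. Summing over the balls and over $j$ gives $L$. ∎
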